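\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathcal{B}(\HH)}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Pos}{\mathcal{P}^+(\HH)}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\UU}{\mathrm{U}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\conv}{co}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Existence of optimal subspace models]
{Short proofs of the existence theorems for optimal subspace models}
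\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A family $\CC$ of closed subspaces of a Hilbert space has the Minimum
Subspace Approximation Property if every finite set of data has a least
squares fit in $\CC$. Aldroubi and Tessera characterized this property,
by convex hulls in finite dimension and by contact half-spaces in
general. They also asserted it for the invariant subspaces with at most
$k$ generators of a unitary representation of an abelian group. We give
short proofs of these three results. The optimal invariant subspace is
found by minimizing over unitary changes of coordinates of the data,
without direct integrals, range functions or the Eckart--Young theorem.
An example shows that the operator inclusion from which its existence
was originally deduced is false.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Throughout, $\CC$ is a nonempty family of closed subspaces of a Hilbert
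space $\HH$. Modeling data by a union of members of $\CC$ leads to the
following question.

\begin{prob}[Subspace clustering]\label{Problem}
For a finite set $\F\subset\HH$ and an integer $l\ge1$, decide whether
\[
\sum_{f\in\F}\min_{1\le j\le l}d^2(f,V_j)
\]
has a minimum as $V_1,\dots,V_l$ run through $\CC$.
\end{prob}

\noindent For $l=1$ the answer is positive for subspaces of dimension at
most $k$ \cite{EY36}, and for shift-invariant subspaces of $L^2(\R^d)$
with at most $k$ generators \cite{ACHM07}. Aldroubi, Cabrelli and Molter
\cite{ACM08} showed that a positive answer for $l=1$ and all $\F$ gives
one for every $l$.

\subsection{The approximation property and earlier work}

It is thus enough to study the error
$e(\F,V)=\sum_{f\in\F}d^2(f,V)$ of a single subspace.

\begin{defn}
The family $\CC$ has the \emph{Minimum Subspace Approximation Property}
(MSAP) if $e(\F,\cdot)$ has a minimum on $\CC$ for each finite
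$\F\subset\HH$. It has MSAP$(k)$ if this holds whenever $\#\F\le k$.
\end{defn}

Aldroubi and Tessera \cite{AT10} characterized MSAP in their Theorems
2.4 and 2.9, and treated invariant subspaces in their Theorem 3.8. (All
our references to that paper concern the arXiv version.) These
correspond to Theorems \ref{FiniteThm}, \ref{ContactThm} and
\ref{InvThm} below.

For the two characterizations, our gain is one of economy and not of
method. As in \cite{AT10}, we use weak compactness and the fact that
positive functionals are sums of vector functionals, and the step
(i)$\Rightarrow$(iv) of Theorem \ref{FiniteThm} follows that paper. We
dispense with its identities for closures and convex hulls, its
preliminary sufficient condition, and its matrix computation.

The substantial simplification concerns invariant subspaces, which take
the longest proof in \cite{AT10}. That proof decomposes the
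representation, its commutant and its invariant subspaces as direct
integrals, determines the weak closure of the projectors of given
corank, and constructs measurable bases. It obtains MSAP from an
inclusion between sets of operators, which is also asserted in
\cite[Theorem 3.8]{AT10}. We do not prove this inclusion, because it is
false (Example \ref{Counter}). We prove the MSAP conclusion in full.

The closest proofs are those of \cite{ACHM07} and of its extension to
multiplicatively invariant spaces by Cabrelli, Mosquera and Paternostro
\cite[Theorem 4.2]{CMP16}; see \cite{BCHM20} for some nonabelian groups.
They need the description of invariant subspaces by range functions, the
fiberwise formula for projectors, a Hilbert space version of the
Eckart--Young theorem, and measurable eigenvectors of the Gramian. We
replace these four tools by one elementary selection lemma, used twice.
The point is that a competing subspace never has to be described: a
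unitary change of coordinates eliminates its generators.

The idea of optimizing at each frequency is taken from these papers. It
goes back to Brillinger's principal components of a stationary series
\cite[Chapter 9]{Br01}, extended to locally compact abelian groups by
Boudou and Dauxois \cite{BD94}. Our matrix $\Gamma$ is the spectral
density matrix of that theory.

\subsection{Organisation}

Section \ref{CharSection} proves the two characterizations. Section
\ref{InvSection}, which can be read separately, proves MSAP for
invariant subspaces and ends with examples.

\section{Characterizing MSAP}\label{CharSection}

In this section $\HH$ is real or complex, and need not be separable.

\subsection{Projectors and linear functionals}

Following \cite{AT10}, we identify a subspace $V$ with the orthogonal
projector $Q_V$ whose kernel is $V$, and put $\CC^+=\CC+\Pos$, where
$\Pos$ is the cone of non-negative self-adjoint operators. The space
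$\BB$ carries the weak operator topology, in which its unit ball is
compact. For a finite set $\F$, let
\[
\Phi_\F(A)=\re\sum_{f\in\F}\la Af,f\ra,
\qquad a_\F=\inf_{\CC}\Phi_\F .
\]
Then $\Phi_\F$ is continuous and $\Phi_\F(Q_V)=e(\F,V)$.

\begin{lem}\label{MinLem}
The minimum of $\Phi_\F$ on $\overline{\CC^+}$ exists and equals $a_\F$.
It is attained in $\CC^+$ if and only if $e(\F,\cdot)$ has a minimum on
$\CC$.
\end{lem}

\begin{proof}
For $Q\in\CC$ and $N\in\Pos$ we have
$\Phi_\F(Q+N)\ge\Phi_\F(Q)\ge a_\F$. Hence the value $a_\F$ is taken on
$\CC^+$ exactly when it is taken on $\CC$. By continuity,
$\Phi_\F\ge a_\F$ on $\overline{\CC^+}$, with equality at some point of
the compact subset $\overline{\CC}$.
\end{proof}

\subsection{The characterization in finite dimension}

\begin{thm}\label{FiniteThm}
If $\dim\HH=d<\infty$, the following conditions are equivalent:
\begin{itemize}
\item[(i)] $\CC$ has MSAP$(d-1)$;
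\item[(ii)] $\CC$ has MSAP;
\item[(iii)] $\conv(\CC^+)=\conv(\overline{\CC^+})$, where $\conv$
denotes the convex hull;
\item[(iv)] $\CC^+$ is closed.
\end{itemize}
\end{thm}

\begin{proof}
The implications (iv)$\Rightarrow$(iii) and (ii)$\Rightarrow$(i) are
trivial. Under (iii), a minimizer of $\Phi_\F$ on $\overline{\CC^+}$ is
a convex combination of points of $\CC^+$, and one of these is again a
minimizer. So Lemma \ref{MinLem} gives (ii).

Assume (i), and let $A_n\to A$ with $A_n\ge Q_n\in\CC$. Along a
subsequence, $Q_n$ tends in norm to a projector $R\le A$. If $R=0$, then
$R=Q_n\in\CC$ for large $n$. Otherwise a basis $\F$ of $\ker R$ has at
most $d-1$ elements. Since $\Phi_\F(Q_n)\to0$, (i) provides $V\in\CC$
with $e(\F,V)=0$, that is, $Q_V\le R$. In both cases $A\in\CC^+$, which
proves (iv).
\end{proof}

\subsection{The characterization in any dimension}

\begin{defn}
A \emph{half-space} is a set $\{\phi\ge a\}\subset\BB$, where $a\in\R$
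and $\phi\colon\BB\to\R$ is nonzero, continuous and $\R$-linear. It is a
\emph{contact half-space} of a set $Y$ if it contains $Y$ and its
boundary $\{\phi=a\}$ meets $Y$, that is, if $a=\min_Y\phi$. We write
$\T(Y)$ for the set of these half-spaces.
\end{defn}

\begin{thm}\label{ContactThm}
The family $\CC$ has MSAP if and only if
$\T(\CC^+)=\T\big(\overline{\CC^+}\big)$.
\end{thm}

\begin{proof}
Suppose that equality holds, and let $\F\not\subset\{0\}$ be finite. By
Lemma \ref{MinLem}, $\{\Phi_\F\ge a_\F\}$ is a contact half-space of
$\overline{\CC^+}$. It is then one of $\CC^+$, so $e(\F,\cdot)$ has a
minimum on $\CC$.

Conversely, assume MSAP. Half-spaces are closed, so
$\T(\CC^+)\subset\T(\overline{\CC^+})$. Let
$\{\phi\ge a\}\in\T(\overline{\CC^+})$. Being continuous, $\phi$ is a
finite sum of the functionals $A\mapsto\re\la Av,w\ra$ that define the
topology \cite[Theorem 3.10]{Ru91}. Thus $\phi(A)=\re\trace(AS)$ with
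$S$ of finite rank. Diagonalizing $(S+S^*)/2$, we get finitely many
orthonormal vectors $e_i$ and nonzero real numbers $\lambda_i$ with
\[
\phi(A)=\sum_i\lambda_i\la Ae_i,e_i\ra
\qquad\text{for all self-adjoint }A.
\]
For $Q\in\CC$ and all $t>0$ we have
$a\le\phi(Q+t\la\cdot,e_i\ra e_i)=\phi(Q)+t\lambda_i$, so $\lambda_i>0$.
Therefore $\phi=\Phi_\F$ on $\overline{\CC^+}$, where
$\F=\{\sqrt{\lambda_i}\,e_i\}_i$. By Lemma \ref{MinLem} and MSAP, the
minimum $a$ is attained in $\CC^+$. Hence
$\{\phi\ge a\}\in\T(\CC^+)$.
\end{proof}

\section{MSAP for $\pi(G)$-invariant subspaces}\label{InvSection}

\subsection{The setting and the theorem}

Let $\pi$ be a unitary representation of a group $G$ on a complex
Hilbert space $\HH$.

\begin{defn}
The invariant subspace \emph{generated} by $\psi_1,\dots,\psi_k\in\HH$
is the closed linear span of the vectors $\pi(g)\psi_j$, $g\in G$,
$1\le j\le k$. Such a subspace is said to have
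\emph{$\pi(G)$-dimension at most $k$}. We denote the family of these
subspaces by $\CC_k$.
\end{defn}

\begin{thm}\label{InvThm}
If $G$ is abelian, then $\CC_k$ has MSAP for every $k$.
\end{thm}

In \cite{AT10}, $G$ is locally compact and $\sigma$-compact, and $\pi$
is continuous. We need neither a topology on $G$ nor separability of
$\HH$.

\subsection{Two standard tools}

The first tool is the spectral theorem
\cite[Theorems 12.21 and 12.22]{Ru91}, applied to the commutative
$C^*$-algebra $\mathcal A$ generated by $\pi(G)$. It gives a
projection-valued measure $E$ on the Borel sets of the spectrum $X$ of
$\mathcal A$, such that $b\mapsto\int b\,dE$ is a unital
$*$-homomorphism from the bounded Borel functions into $\BB$. Its range
contains $\mathcal A$, and commutes with every operator that commutes
with $\mathcal A$.

We write $bv$ for $(\int b\,dE)v$. An $r\times s$ matrix $B$ of bounded
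Borel functions then maps columns in $\HH^s$ to columns in $\HH^r$, and
products and adjoints are computed pointwise on $X$. In particular, a
Borel map from $X$ to the unitary group $\UU(m)$ acts unitarily on
$\HH^m$. If $V$ is closed and invariant, then $Q_V$ commutes with
$\mathcal A$, so $BV^s\subset V^r$.

The second tool is a classical case of measurable selection (compare
\cite{KRN65}). We include the usual subdivision proof.

\begin{lem}\label{SelLem}
Let $c\colon X\times\UU(m)\to\R$ be Borel in the first variable and
continuous in the second. There is a Borel map $U\colon X\to\UU(m)$ such
that $U(x)$ minimizes $c(x,\cdot)$ for every $x$.
\end{lem}

\begin{proof}
Write $\UU(m)$ as the union of a finite list of nonempty closed pieces
of diameter at most $1/2$. Subdivide each piece in the same way with
diameters at most $1/4$, and so on. Put $L_0(x)=\UU(m)$, and let
$L_n(x)$ be the first piece of $L_{n-1}(x)$ that contains a global
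minimizer of $c(x,\cdot)$. A piece $L$ contains one exactly when
$\min_Lc(x,\cdot)=\min_{\UU(m)}c(x,\cdot)$. This is a Borel condition on
$x$, since both sides are infima over countable dense sets. So if we fix
a point $u_L$ in each piece $L$, the maps $x\mapsto u_{L_n(x)}$ are
Borel. They converge uniformly to a Borel map $U$, and $U(x)$ is a
minimizer because the minimizers form a closed set.
\end{proof}

\subsection{Proof of Theorem \ref{InvThm}}

Write the data as a column $f=(f_1,\dots,f_m)\in\HH^m$, so that
$e(\F,V)=d^2(f,V^m)$. We may assume $m>k$, since otherwise the data
generate a member of $\CC_k$. Let $J=\diag(0,\dots,0,1,\dots,1)$ be the
$m\times m$ matrix that erases the first $k$ coordinates.

\medskip\noindent\emph{The best coordinates.}
The measures $\mu_{ij}=\la E(\cdot)f_i,f_j\ra$ are absolutely continuous
with respect to $\mu=\sum_i\mu_{ii}$, because $\mu(Y)=0$ forces
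$E(Y)f_i=0$. Let $\Gamma=(d\mu_{ij}/d\mu)$ be the Hermitian matrix of
their densities. For every $m\times m$ matrix $B$ of bounded Borel
functions,
\begin{equation}\label{Gram}
\|Bf\|^2=\sum_{r,i,j}\int B_{ri}\overline{B_{rj}}\,d\mu_{ij}
=\int\trace(B\Gamma B^*)\,d\mu .
\end{equation}
Apply Lemma \ref{SelLem} to $c(x,u)=\trace(Ju\Gamma(x)u^*J)$. By
\eqref{Gram}, the resulting map $U$ satisfies
\begin{equation}\label{Best}
\|JUf\|\le\|JWf\|\qquad\text{for every Borel map }W\colon X\to\UU(m).
\end{equation}

\medskip\noindent\emph{The subspace.}
Let $V^o\in\CC_k$ be generated by the first $k$ entries of $Uf$. The
column $U^*(I-J)Uf$ lies in $(V^o)^m$, so
\begin{equation}\label{Upper}
e(\F,V^o)\le\|f-U^*(I-J)Uf\|^2=\|JUf\|^2 .
\end{equation}

\medskip\noindent\emph{Optimality.}
Let $V\in\CC_k$ be generated by the entries of $\psi\in\HH^k$. Each
$\pi(g)$ is given by a bounded Borel function. Hence the columns
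$B\psi$, with $B$ an $m\times k$ matrix of such functions, are dense in
$V^m$. Fix such a matrix $B$. For each $x$ the range of $B(x)$ has
dimension at most $k$, so some unitary matrix maps it into $\ker J$.
Lemma \ref{SelLem}, applied to $c(x,u)=\|JuB(x)\|$, therefore gives a
Borel map $W\colon X\to\UU(m)$ with $JWB=0$. By \eqref{Best},
\[
\|f-B\psi\|\ \ge\ \|JW(f-B\psi)\|\ =\ \|JWf\|\ \ge\ \|JUf\| .
\]
Taking the infimum over $B$ and using \eqref{Upper}, we obtain
$e(\F,V)\ge\|JUf\|^2\ge e(\F,V^o)$. \qed

\subsection{Examples and applications}

\begin{ex}
If $\pi$ is trivial, Theorem \ref{InvThm} gives a best subspace of
dimension at most $k$. If $G=\Z^d$ acts on $L^2(\R^d)$ by translations,
it gives a best shift-invariant space of length at most $k$. By
construction $V^o$ lies in the invariant subspace generated by the data,
so we recover both parts of \cite[Theorem 2.1]{ACHM07}.
\end{ex}

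\begin{ex}\label{Counter}
According to \cite[Theorem 3.8]{AT10}, every element of
$\overline{\CC_k}$ is the sum of a projector in $\CC_k$ and an invariant
non-negative operator. This fails for $G=\Z$ and $k=1$.

Let $\HH=L^2[0,1]\oplus L^2[0,1]$, and let $\pi(n)$ be multiplication by
$\chi_n(t)=e^{2\pi int}$. The vector $(1,\chi_n)$ generates
$V_n=\{(h,\chi_nh):h\in L^2[0,1]\}$. By the Riemann--Lebesgue lemma,
\[
Q_{V_n}=\frac12\begin{pmatrix}1&-\overline{\chi_n}\\-\chi_n&1\end{pmatrix}
\longrightarrow\frac12 I
\]
in the weak operator topology. The only projector below $\frac12I$ is
$0=Q_\HH$. But $\HH\notin\CC_1$, since the orbit of a nonzero vector
$(h_1,h_2)$ is orthogonal to $(\overline{h_2},-\overline{h_1})$. Thus
$\frac12I$ belongs to $\overline{\CC_1}$ and not to $\CC_1^+$.

The step that fails is \cite[Theorem 3.10(iii)]{AT10}, which computes
weak closures fiber by fiber. Here all fibers of $Q_{V_n}$ lie in the
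closed set of rank one projectors of $\C^2$, and those of the limit do
not. So $\CC_1$ has MSAP although $\CC_1^+$ is not closed, and Theorem
\ref{InvThm} cannot be deduced from the closedness of $\CC_k^+$.
\end{ex}

\end{document}
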